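# Dimension-Free Inference in Randomized PCA via Linearization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Error bars for sketched principal component analysis (PCA) are most useful when they assume little about the matrix being sketched. For the subsampled randomized Hadamard transform (SRHT), Wang, Zhang and Dobriban obtained asymptotically exact confidence intervals under a fixed number of columns, a bounded condition number, separated eigenvalues and vanishing leverage scores. We replace these assumptions by a single condition. Let $n$ be the number of rows, $m$ the sketch size, and $d$ an effective dimension determined by the spectrum. If $d\log m=o(m(1-m/n))$, a bias-corrected estimator computed from one sketch gives an asymptotically exact interval for a simple eigenvalue. The singular vectors and the number of columns are arbitrary, the eigengap may shrink, and the correction does not increase the asymptotic variance. We also give intervals for linear functionals of eigenvectors.

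Without correction, coverage can tend to zero once $d\gg\sqrt m$, and the sketched eigenvalue can be inconsistent once $d\gg m/\log m$. Our theorem also covers uniform subsampling of incoherent data. There the threshold $m/\log m$ is optimal among all procedures. For the SRHT it is optimal up to at most a factor $\log m$.

**Keywords:** Sketching, randomized Hadamard transform, principal components, bias correction, confidence intervals.

**Mathematics Subject Classification (2020):** 62E20, 62H25, 68W20

## 1 Introduction

Sketched PCA replaces a matrix $X\in\mathbb R^{n\times p}$ by a random compression $SX$ with about $m$ rows. It reports the spectrum of $\hat\Sigma=X^\top S^\top SX$ in place of that of $\Sigma=X^\top X$. We study confidence intervals for the spectrum of $\Sigma$ that can be computed from the sketch. The matrix $X$ is deterministic, and probabilities refer to the algorithm.

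Let $\Lambda$ and $\hat\Lambda$ be the $i$th largest eigenvalues of $\Sigma$ and $\hat\Sigma$, and let $\gamma=m/n$. For the SRHT, Wang, Zhang and Dobriban (2024, Theorems 1.1 and 3.1), henceforth WZD, proved that

$$\sqrt{\frac{m}{3(1-\gamma)}}\;\frac{\hat\Lambda-\Lambda}{\hat\Lambda}\Rightarrow\mathcal N(0,1).\tag{1}$$

They assume that $p$ is fixed, the condition number is bounded, all relative eigengaps are bounded below, and all leverage scores tend to zero. They also require $m/\log^2n\to\infty$ and $\limsup\gamma<1$.

Sketching is mostly used when $p$ is large, and the SRHT was designed for data with large leverage scores. In both situations (1) can fail. Large leverage scores make the limiting variance random, and a large dimension creates a bias that exceeds the standard error. This paper overcomes both obstacles without changing the sketch.

### 1.1 A concrete result: sketched PCA with SRHT in any dimension

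After padding with zero rows, let $n$ be a power of two. As in WZD, the SRHT is $S=\gamma^{-1/2}BHD$. Here $H$ is the orthogonal Walsh–Hadamard matrix, $D$ is diagonal with independent uniform signs, and $B$ is diagonal with independent Bernoulli$(\gamma)$ entries $B_j$.

Let $\Lambda_1\ge\dots\ge\Lambda_p\ge0$ be the eigenvalues of $\Sigma$, and suppose that $\Lambda=\Lambda_i$ is positive and simple. Define

$$\rho=\Lambda\wedge\min_{k\ne i}|\Lambda_k-\Lambda|,\qquad \theta=\frac\Lambda\rho,\qquad r=\sum_{k=1}^p\frac{\Lambda_k}{|\Lambda_k-\Lambda|\vee\rho},\qquad d=\theta r.$$

Thus $\theta$ is the inverse relative gap, and $r$ is essentially the relative rank of Jirak and Wahl (2023). We have $1\le\theta^2\le d\le3\theta^2\min\{p,\operatorname{tr}\Sigma/\Lambda\}$. Our only assumption is

$$\frac{d\log m}{m(1-\gamma)}\to0.\tag{2}$$

Let $\hat u$ be the $i$th left singular vector of $SX$, and put

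$$\hat\kappa=\sum_j\hat u_j^2\min\{m\hat u_j^2,\log m\}.$$

Let $\tilde\Lambda$ be the corrected eigenvalue defined in Section 2.2.

**Theorem 1.1.** *Consider any sequence of matrices $X$, indices $i$ and sketch sizes $2\le m<n$ satisfying (2). Under SRHT sketching,*

$$\sqrt{\frac{m}{\hat\kappa(1-\gamma)}}\;\frac{\tilde\Lambda-\Lambda}{\tilde\Lambda}\Rightarrow\mathcal N(0,1).\tag{3}$$

*Hence the interval with endpoints $\tilde\Lambda\big(1\pm z_{1-\alpha/2}\sqrt{\hat\kappa(1-\gamma)/m}\big)$ covers $\Lambda$ with probability tending to $1-\alpha$.*

The theorem has the following features.

- **Arbitrary singular vectors.** The statistic $\hat\kappa$ tracks a variance factor that need not converge to a constant. If the $i$th left singular vector of $X$ is $(1,1,1,1,0,\dots,0)^\top/2$, this factor equals $1$ or $4$ with equal probability.
- **Arbitrary dimension and conditioning.** The number of columns may exceed $m$, or even $n$. When $\theta$ is bounded and $\limsup\gamma<1$, it is enough that $\operatorname{tr}\Sigma/\Lambda=o(m/\log m)$.
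- **Shrinking gaps.** For fixed $p$ and $\limsup\gamma<1$, any relative gap $1/\theta\gg\sqrt{\log m/m}$ is allowed. The other eigenvalues may coincide with each other.
- **No loss of precision.** Under the assumptions of WZD, $\hat\kappa\to_P3$, so our interval has the same asymptotic length as theirs.

**Proof sketch of Theorem 1.1.** The sketched eigenvector has an error of length about $\sqrt{d/m}$. This error is correlated with $\hat\Sigma$, which produces the bias. Separating the rows that estimate the vector from those that evaluate it is not enough, because the squared error still enters the Rayleigh quotient.

We therefore construct two estimates of the eigenvector whose errors are small in every prescribed direction. Each error still has length about $\sqrt{d/m}$, but its component along a given unit vector is only about $\theta\sqrt{\log m/m}$. A bilinear form in the two errors is then of the order of the product of these scales, which is negligible under (2).

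The two estimates come from a Newton iteration that uses fresh sketched rows at each step. The key lemma shows that this iteration contracts both the trace and the operator norm of the second moment matrix of the error. It needs about $\log m$ steps of about $d$ rows each, which explains (2). A bilinear Rayleigh quotient then reduces $\tilde\Lambda$ to one quadratic form in $S$, and we studentize that form conditionally on $D$.

**Comparison with Gaussian sketching.** WZD found variance factors $2$ for Gaussian sketching and $3(1-\gamma)$ for the SRHT, so the SRHT is less accurate when $m<n/3$. One unit of the factor $3$ comes from the random number of retained rows. For a delocalized singular vector, normalizing by that number gives the factor $2(1-\gamma)$; see Theorem 3.1(b). This matches Haar sketching and never exceeds the Gaussian factor.

### 1.2 Main results and contributions

WZD reduce inference to the normality of quadratic forms by the delta method in fixed dimension. Theorem 2.2 gives a dimension-free version of this reduction for sketches that subsample an orthogonal transform of the data. Theorems 2.3 and 3.1 turn it into inference for eigenvalues and eigenvectors. Table 1 compares the assumptions.

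*Table 1: Assumptions for asymptotically exact SRHT eigenvalue intervals.*

| | WZD | Theorem 1.1 |
|---|---|---|
| Number of columns | fixed | arbitrary |
| Condition number | bounded | arbitrary |
| Leverage scores | all tend to zero | arbitrary |
| Relative gaps | all bounded below | only (2) |
| Sketch size | $m\gg\log^2n$, $\limsup\gamma<1$ | only (2) |

We also determine when the correction is needed. For bounded $\theta$ and $\limsup\gamma<1$, the uncorrected estimator is valid if $d\ll\sqrt m$ and can fail if $d\gg\sqrt m$. Proposition 3.3 and Theorem 3.4 give this and the other lower bounds.

### 1.3 Related Work

WZD is the closest work, and we use their dyadic calculation in Lemma 3.2. Ahfock et al. (2021) prove a central limit theorem for Hadamard sketches of fixed size. Lopes et al. (2020) justify a bootstrap for the sketched SVD in fixed dimension. Niu et al. (2026) bound the bias and variance of subsampled least squares, including under the SRHT.

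Much more is known for $N$ independent observations. Yata and Aoshima (2010) reduce eigenvalue bias using two halves of the sample. For Gaussian data, Koltchinskii and Lounici (2016) and Koltchinskii, Löffler and Nickl (2020) correct eigenvectors through inner products of independent estimates, an idea that we borrow. The latter paper allows effective rank $o(N)$. Dinh et al. (2026) obtain spectral expansions in that range under moment bounds for all linear and quadratic forms. Given $D$, the rows of an SRHT sketch can violate such bounds, as the example in Proposition 3.3(b) shows. Koltchinskii and Li (2023) and Chang and Kuchibhotla (2026) debias general smooth functionals by sample splitting. The latter reach effective dimension $o(N/\log^2N)$ for analytic functionals. Our condition has one logarithm, and our sampling is from a finite population.

Several of our tools are classical. Weighted perturbation bounds come from Wahl (2019) and Jirak and Wahl (2023). The conditionally unbiased matrices (4) adapt the ordered estimators of Raj (1956). The iteration is a stochastic form of Newton refinement of an eigenpair (Dongarra et al., 1983), and cross-fitting goes back at least to Schick (1986). Normalizing by the realized sample size is the usual ratio adjustment of survey sampling. The lower bounds use the coupon collector example of Tropp (2011), the second moment method of Berthet and Rigollet (2013), and moment matching (Lepski et al., 1999; Wu and Yang, 2016).

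### 1.4 Organization of the paper

Section 2 defines the estimator and states the general results. Section 3 treats the SRHT and uniform subsampling, with lower bounds for each. All proofs are in the Appendix.

### 1.5 Notation and Definitions

All objects may depend on $n$, and we suppress this index. The norm $\|\cdot\|$ is the Euclidean or operator norm, $A^+$ is the pseudoinverse, and $z_{1-\alpha/2}$ is a standard normal quantile. A scalar added to a matrix stands for that multiple of the identity. We write $a\ll b$ for $a/b\to0$, and set $\varepsilon=\sqrt{d\log m/m}$.

Let $v_1,\dots,v_p$ be orthonormal eigenvectors of $\Sigma$. Put $v=v_i$, $u=Xv/\sqrt\Lambda$ and $R=(\Lambda-\Sigma)^+$. The corresponding quantities for $SX$ are $\hat v,\hat u,\hat R,\hat\rho,\hat\theta$. Signs are fixed by $\hat v^\top v\ge0$, so the target is whichever of the two unit eigenvectors is nearer to $\hat v$.

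## 2 Unifying Approach via Linearization

### 2.1 Unifying Conditions

Let $S=\gamma^{-1/2}BO$, where $O$ is a possibly random $n\times n$ orthogonal matrix independent of $B$. Write $y_j^\top$ for the rows of $OX$, so that $\Sigma=\sum_jy_jy_j^\top$. For $w\in\mathbb R^n$, define

$$\xi_j(w)=\sqrt n\,(Ow)_j,\qquad \xi_j=\xi_j(u),\qquad \ell_j=n\sum_k\frac{(y_j^\top v_k)^2}{|\Lambda_k-\Lambda|\vee\rho}.$$

The averages of $\xi_j^2$ and $\ell_j$ over $j$ are $1$ and $r$. We ask that individual values are rarely much larger.

**Condition 2.1 (Flat rows).** *There is a constant $b\ge1$ such that, for all $n$ and $j$,*

$$\mathbb E\exp(\xi_j^2/b)\le e,\qquad \mathbb E\exp\{\ell_j/(b\theta)\}\le\exp(r/\theta).$$

### 2.2 The Corrected Estimator

Write $B_j=1\{T_j\le\gamma\}$, where the $T_j$ are independent and uniform on $[0,1]$. In practice, one draws a uniform label $T_j\in[0,\gamma]$ for each retained row after sketching. For $0\le s<t\le\gamma$, let

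$$\Sigma_{s,t}=\sum_j\Big(1\{T_j\le s\}+\frac{1-s}{t-s}\,1\{s<T_j\le t\}\Big)y_jy_j^\top.\tag{4}$$

This matrix uses only retained rows, and $\Sigma_{0,\gamma}=\hat\Sigma$. It is unbiased for $\Sigma$ given $O$ and the labels up to time $s$.

1. **Pilot.** Compute the $i$th eigenpair $(\Lambda_0,v_0)$ of $\Sigma_0=\Sigma_{0,\gamma/6}$, with $v_0^\top\hat v\ge0$. Let $\rho_0$ be its gap, defined like $\rho$, and let $R_0=(\Lambda_0-\Sigma_0)^+$.

2. **Refinement.** Put $K=\lceil\log_2m\rceil$. Cut $(\gamma/6,\gamma/3]$ into $K$ consecutive intervals with relative lengths
$$\pi_l=\frac1{2K}+\frac{2^{l-2}}{2^K-1},\qquad l=1,\dots,K.$$
Let $\Sigma^{(l)}$ be the matrix (4) for the $l$th interval. Start from $a_0=v_0$. At step $l$, let $\lambda_l$ be the point of $[\Lambda_0-\rho_0/4,\Lambda_0+\rho_0/4]$ nearest to $v_0^\top\Sigma^{(l)}a_{l-1}$, and set
$$a_l=a_{l-1}+R_0(\Sigma^{(l)}-\lambda_l)a_{l-1}.$$
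Call the output $a=a_K$. Repeat on $(\gamma/3,\gamma/2]$, again starting from $v_0$, to obtain $a'$.

3. **Evaluation.** With $\Sigma_*=\Sigma_{\gamma/2,\gamma}$, set
$$\Lambda^\flat=\frac{a^\top\Sigma_*a'}{a^\top a'},\qquad v^\flat=\frac{a+R_0(\Sigma_*-\Lambda^\flat)a}{\sqrt{a^\top a'}}.$$

4. **Cross-fitting.** Repeat steps 1–3 with each retained label $T_j$ replaced by $\gamma-T_j$. Let $(\tilde\Lambda,\tilde v)$ be the average of the two outputs.

If a step is undefined, return $(\hat\Lambda,\hat v)$. Under our assumptions this has probability tending to zero. The extra cost is two SVDs of submatrices of the sketch and $O(mp\log m)$ further operations on average.

### 2.3 Asymptotic Distributions under Unifying Conditions

Write $Q(w)=w^\top(S^\top S-I)u$. For a deterministic unit vector $c\in\mathbb R^p$, let

$$w_c=\frac{\sqrt\Lambda}{\theta}XRc,\qquad \hat g_c=\sqrt{\hat\Lambda}\,SX\hat Rc.$$

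Then $w_c^\top u=0$ and $\|w_c\|^2\le2$.

**Theorem 2.2 (Dimension-Free Linearization).** *Suppose that Condition 2.1 holds and $\varepsilon\to0$.*

***Corrected estimators.** We have*

$$\frac{\tilde\Lambda-\Lambda}{\Lambda}=Q(u)+O_P\Big(\frac\varepsilon{\sqrt m}\Big),\qquad \frac{c^\top(\tilde v-v)}\theta=Q(w_c)+O_P\Big(\frac\varepsilon{\sqrt m}\Big).\tag{5}$$

***Uncorrected estimators.** The same expansions hold for $(\hat\Lambda,\hat v)$ with remainders $O_P(r/m)$. Moreover,*

$$\|\hat u-Su\|+\|\hat g_c/\theta-Sw_c\|=O_P(\sqrt{d/m}),\qquad\hat\theta/\theta\to_P1.\tag{6}$$

To describe and estimate the variances, define

$$\kappa(w)=\frac1n\sum_j\xi_j^2\xi_j(w)^2,\qquad \hat V(x)=\sum_jx_j^2\min\{m\hat u_j^2,\log m\}.$$

Thus $\hat\kappa=\hat V(\hat u)$. We write $\kappa=\kappa(u)$, which is at least one by Jensen's inequality.

**Theorem 2.3 (Statistical Inference for Eigenvalues).** *Under Condition 2.1 and (2), $\hat\kappa-\kappa\to_P0$ and (3) holds. If also $r^2=o(m(1-\gamma))$, then (3) holds with $\hat\Lambda$ in place of $\tilde\Lambda$.*

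The passage from linearization to inference uses the next lemma, in which $Z(w)=\sqrt{m/(1-\gamma)}\,Q(w)$.

**Lemma 2.4 (Studentized Quadratic Forms).** *Assume Condition 2.1 and (2). Let $w$ be deterministic with $\max_j\mathbb E\xi_j(w)^8=O(1)$.*

*(a) We have $\mathbb E[Z(w)^2\mid O]=\kappa(w)$. For each fixed $\eta>0$, on the event $\kappa(w)\ge\eta$, the law of $Z(w)/\sqrt{\kappa(w)}$ given $O$ is at Kolmogorov distance $o_P(1)$ from $\mathcal N(0,1)$.*

*(b) If a random vector $x$ satisfies $\|x-Sw\|=O_P(\sqrt{d/m})$, then $\hat V(x)-\kappa(w)\to_P0$.*

## 3 Statistical Inference for Specific Sketching Distributions

### 3.1 Subsampled Randomized Hadamard Transform

**PCA.** Here $O=HD$. Write $\hat m=\sum_jB_j$ and $\hat\tau_c^2=\hat V(\hat g_c)$.

**Theorem 3.1 (Inference for Eigenvalues and Eigenvectors with SRHT).** *Assume (2).*

*(a) The limit (3) holds, $\hat\kappa-\kappa\to_P0$, and $\mathbb E\kappa=3-2\|u\|_4^4$.*

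*(b) If $\|u\|_\infty\to0$, then $\hat\kappa\to_P3$. In this case $\check\Lambda=m\tilde\Lambda/\hat m$ satisfies*

$$\sqrt{\frac m{2(1-\gamma)}}\;\frac{\check\Lambda-\Lambda}{\check\Lambda}\Rightarrow\mathcal N(0,1).$$

*(c) For every fixed $\eta>0$,*

$$\liminf\mathbb P\Big(|c^\top(\tilde v-v)|\le z_{1-\alpha/2}\sqrt{(1-\gamma)/m}\,(\hat\tau_c+\eta\hat\theta)\Big)\ge1-\alpha.$$

*If $\|u\|_\infty\to0$ and $\liminf\|w_c\|>0$, then $\hat\tau_c/\|\hat g_c\|\to_P1$ and*

$$\sqrt{\frac m{1-\gamma}}\;\frac{c^\top(\tilde v-v)}{\hat\tau_c}\Rightarrow\mathcal N(0,1).$$

*(d) If also $r^2=o(m(1-\gamma))$, then (a)–(c) hold with $(\hat\Lambda,\hat v)$ in place of $(\tilde\Lambda,\tilde v)$.*

Part (a) gives Theorem 1.1. Part (d) contains Theorem 3.1 of WZD, with our sign convention. Indeed, their assumptions imply $d=O(1)$, $\|u\|_\infty\to0$ and $\liminf\|w_c\|>0$, and their eigenvector variance estimate is $\|\hat g_c\|^2$. The term $\eta\hat\theta$ in (c) allows for localized data, where $\kappa(w_c)$ can vanish with positive probability.

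**CLT.** The only properties of the SRHT needed for Theorem 3.1 are the following.

**Lemma 3.2.** *For every $X$, the SRHT satisfies Condition 2.1 with $b=8$. For deterministic $w$, we have $\mathbb E\xi_j(w)^8\le C\|w\|^8$ and*

$$\mathbb E\kappa(w)=\|w\|^2+2(u^\top w)^2-2\sum_ku_k^2w_k^2,\qquad\operatorname{Var}\kappa(w)\le24\|u\|_\infty^2\|w\|^4.$$

**Lower bounds.** The next result concerns $i=1$ and $m\to\infty$. In (a) and (b), $X=U\operatorname{diag}(\sqrt2,1,\dots,1)$ with $U^\top U=I_p$, so that $\Lambda=\theta=2$ and $d=2(p+1)$.

**Proposition 3.3 (Limits of Inference with SRHT).**

*(a) If $\sqrt m\ll p\ll m/\log m$ and $\limsup\gamma<1$, then $\sqrt m(\hat\Lambda-\Lambda)\to_P\infty$ for every sequence $U$. The interval based on (1) therefore has coverage tending to zero.*

*(b) If $p-1$ is a power of two, $m/\log m\ll p\le m$ and $\gamma\le1/4$, there is a sequence $U$ for which $\mathbb P(\hat\Lambda\ge3)\to1$.*

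*(c) If $m\ll p\ll n$, no estimator based on $(S,SX)$ is uniformly consistent for $\Lambda$ over the $n\times p$ matrices with $1\le\Lambda\le2$ and $\theta\le6$. These matrices have $d=O(p)$.*

### 3.2 Uniform Subsampling

Here $O=I$. Condition 2.1 holds when

$$n\|u\|_\infty^2\le b,\qquad\max_j\ell_j\le br.\tag{7}$$

For such data, and $\limsup\gamma<1$, Theorem 2.3 gives asymptotically exact intervals of relative length $O_P(m^{-1/2})$ whenever $d\ll m/\log m$. Above this threshold, no polynomial rate is attainable.

**Theorem 3.4 (Optimality of the Threshold).** *Let $m\to\infty$ and $m/\log m\ll q\le m$, and let $n\ge m^2$ be a multiple of $q$. Let $\mathcal X$ be the set of $n\times(q+1)$ matrices that satisfy, for $i=1$, the bounds $1\le\Lambda\le3/2$, $\theta\le2$, $d\le2q+4$, and (7) with $b=12$. For every fixed $s>0$ and every possibly randomized estimator $\Lambda^\circ$ based on $(S,SX)$,*

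$$\liminf\ \sup_{X\in\mathcal X}\mathbb P\big(|\Lambda^\circ-\Lambda|>m^{-s}\big)\ge\tfrac12.$$

## 4 Summary and Discussion

A single SRHT sketch supports asymptotically exact eigenvalue inference under the spectral condition (2) alone. Theorem 3.4 shows that the logarithm in (2) cannot be removed from the general result, whatever estimator is used.

For the SRHT itself, we have shown that the sketched eigenvalue can be inconsistent when $d\gg m/\log m$, and that every estimator can fail when $d\gg m$. We have not settled whether another estimator succeeds between these orders. Such an estimator would have to use more of the Hadamard structure than Condition 2.1 records. Our results are asymptotic, and we have not studied finite-sample performance.

## Appendix

## A Technical Reminders

Constants $C$ depend at most on $b$. We use three standard facts.

- **Matrix Khintchine inequality** (Tropp, 2015, Theorem 4.1.1). For symmetric $N\times N$ matrices $A_j$ and independent uniform signs $\epsilon_j$,
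$$\mathbb E\Big\|\sum_j\epsilon_jA_j\Big\|\le\Big(2\log(2N)\Big\|\sum_jA_j^2\Big\|\Big)^{1/2}.$$
- **Berry–Esseen inequality.** If independent centered variables $Y_j$ have total variance one, their sum is at Kolmogorov distance at most $C\sum_j\mathbb E|Y_j|^3$ from $\mathcal N(0,1)$.
- **Conditional Markov inequality.** If $\mathbb E[Y^2\mid\mathcal G]=O_P(t^2)$, then $Y=O_P(t)$.

**Normalization.** All our statistics are equivariant under rescaling of $X$. Except in the lower bounds, we therefore assume $\rho=1$, so that $\Lambda=\theta$. Put

$$W=\sum_k(|\Lambda_k-\Lambda|\vee1)^{-1/2}v_kv_k^\top,\qquad J=W(\Sigma-\Lambda)W.$$

Then

$$\|W\|\le1,\quad Wv=v,\quad J^2=I-vv^\top,\quad\|W\Sigma W\|\le2\theta,\quad\operatorname{tr}(W\Sigma W)=r.$$

A bar denotes weighted coordinates. For a perturbation $E$ of $\Sigma$, it means $\bar E=WEW$. For a resolvent or reduced resolvent $G$, it means $\bar G=W^{-1}GW^{-1}$. For an eigenvector $v'$, it means $\bar v'=W^{-1}v'$. In particular, $\bar R=-J$.

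**Sampling noise.** Let $h_j=Wy_j$, so that $\ell_j=n\|h_j\|^2$ and $n(h_j^\top v)^2=\theta\xi_j^2$. Define

$$\mathcal M(A)=n\sum_j(h_j^\top Ah_j)h_jh_j^\top,\qquad\nu=\|\mathcal M(I)\|,\qquad\mu=\|\mathcal M(vv^\top)\|.$$

We have $\nu\ge\mu\ge v^\top\mathcal M(vv^\top)v=\theta^2\kappa\ge1$. The map $\mathcal M$ preserves the semidefinite order, and $\operatorname{tr}\mathcal M(A)=\operatorname{tr}(A\mathcal M(I))$. Hence, for $A\succeq0$,

$$\|\mathcal M(A)\|\le\nu\|A\|,\qquad\operatorname{tr}\mathcal M(A)\le\nu\operatorname{tr}A.\tag{8}$$

Let $\mathcal F_s$ be generated by $O$ and the variables $T_j\wedge s$, and let $E_{s,t}=\Sigma_{s,t}-\Sigma$. Given $\mathcal F_s$, the weights in (4) are independent, with mean one and variance at most $1/(t-s)$. Thus every $\mathcal F_s$-measurable vector $x$ satisfies

$$\mathbb E[\bar E_{s,t}xx^\top\bar E_{s,t}\mid\mathcal F_s]\preceq\frac{\mathcal M(xx^\top)}{n(t-s)}.\tag{9}$$

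## B Proofs of Results

### B.1 Supporting Lemmas

Let $\Gamma$ be the circle $|z-\Lambda|=1/2$, and let $G(z)=(z-\Sigma)^{-1}$. On $\Gamma$ we have $\|\bar G(z)\|\le2$.

**Lemma B.1 (Weighted Perturbation).** *Let $\Sigma'=\Sigma+E$ be symmetric, with $\delta=\|\bar E\|\le1/8$. Define $\Lambda',\rho',v',R'$ from $\Sigma'$, with $v^\top v'\ge0$. Then*

$$|\rho'-1|+\|\bar R'-\bar R\|\le C\delta,\qquad|\Lambda'-\Lambda|+\|\bar v'-v\|\le C\|\bar Ev\|,$$

*and $|\Lambda'-\Lambda-v^\top Ev|\le C\|\bar Ev\|^2$. For $\|x\|\le1$,*

$$\|(\bar R'-\bar R)x\|\le C\|\bar Ev\|+C\int_\Gamma\|\bar E\bar G(z)x\|\,|dz|.$$

*Proof.* We have $-\delta W^{-2}\preceq E\preceq\delta W^{-2}$, and the maps $t\mapsto t\pm\delta(|t-\Lambda|\vee1)$ are increasing. By Weyl's monotonicity theorem, the $k$th eigenvalue moves by at most $\delta(|\Lambda_k-\Lambda|\vee1)$. Therefore $|\rho'-1|\le2\delta$, $|\Lambda'-\Lambda|\le\delta$, and the other eigenvalues of $\Sigma'$ lie outside $\Gamma$.

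On $\Gamma$, the resolvent $G'$ of $\Sigma'$ satisfies $\|\bar G'\|\le4$ and $\bar G'-\bar G=\bar G'\bar E\bar G$. Integrating this identity gives the difference of the weighted spectral projectors, $\bar v'\bar v'^\top-vv^\top$. Apply it to $v$ and put $\omega=v^\top v'$. Since $\bar G(z)v=v/(z-\Lambda)$,

$$\|\omega\bar v'-v\|\le4\|\bar Ev\|.$$

Taking the inner product with $v$ gives $1-\omega^2\le4\|\bar Ev\|\le1/2$. Hence $\|\bar v'-v\|\le C\|\bar Ev\|$. The eigenvalue equation gives $\Lambda'-\Lambda=v^\top\bar E\bar v'/\omega$, which proves both eigenvalue bounds.

Finally,

$$\bar R'=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{\bar G'(z)}{z-\Lambda'}\,dz,$$

and likewise for $\bar R$. Subtracting these formulas and using the resolvent identity proves both bounds on $\bar R'-\bar R$. □

**Lemma B.2 (Moment Bounds).** *Assume Condition 2.1 and $\varepsilon\le1$. For $t\in\{\gamma/6,\gamma\}$,*

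$$\mathbb E\nu\le Cd,\qquad\mathbb E\mu\le C\theta^2\log m,\qquad\mathbb E\|\bar E_{0,t}\|\le C\varepsilon.$$

*Proof.* Call row $j$ heavy if $\ell_j>2br$, and light otherwise. The variable $\chi_j=(\ell_j-br)/(b\theta)$ has $\mathbb Ee^{\chi_j}\le1$. On a heavy row, $0<\ell_j\le2b\theta\chi_j$ and $\chi_j^2\le2e^{\chi_j}$. Thus

$$\mathbb E\,\ell_j^21\{j\text{ heavy}\}\le8b^2\theta^2.\tag{10}$$

In $\mathcal M(I)=\sum_j\ell_jh_jh_j^\top$, the light rows contribute norm at most $2br\cdot2\theta$. The heavy rows contribute at most $n^{-1}\sum_{\text{heavy}}\ell_j^2$. This proves the first bound.

Next, split $\mathcal M(vv^\top)=\theta\sum_j\xi_j^2h_jh_j^\top$ at $\xi_j^2=4b\log m$. This gives

$$\mu\le8b\theta^2\log m+\frac\theta n\sum_j\ell_j\xi_j^21\{\xi_j^2>4b\log m\}.$$

We have $\mathbb E\ell_j^2\le Cr^2$, $\mathbb E\xi_j^8\le C$ and $\mathbb P(\xi_j^2>4b\log m)\le em^{-4}$. By Hölder's inequality, each summand has mean at most $Cr/m\le C$. This proves the second bound.

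By (10), the heavy part of $\bar E_{0,t}$ has expected squared Frobenius norm at most $8b^2\theta^2/(nt)\le C\varepsilon^2$. Let $\Delta$ be the norm of the light part. We bound it by the argument of Rudelson (1999). Symmetrize, condition on the selected rows, and apply the matrix Khintchine inequality on their span. The expected dimension of this span is at most $nt$, and

$$\Big\|t^{-2}\sum_{j\text{ light},\,T_j\le t}\|h_j\|^2h_jh_j^\top\Big\|\le\frac{2br}{nt}(2\theta+\Delta).$$

The Cauchy–Schwarz and Jensen inequalities now give

$$(\mathbb E\Delta)^2\le C\,\frac{r\log(2+2nt)}{nt}(2\theta+\mathbb E\Delta)\le C\varepsilon^2(1+\mathbb E\Delta).$$

Hence $\mathbb E\Delta\le C\varepsilon$. □

From now on, write

$$s_1=\sqrt{d/m},\qquad s_2=\theta\sqrt{\log m/m},\qquad\beta=s_1s_2=\varepsilon\theta/\sqrt m.$$

Both $s_1$ and $s_2$ are $O(\varepsilon)$. By (8), (9) and Lemma B.2, $\mathbb E\|\bar E_{0,t}x\|^2\le Cs_1^2\|x\|^2$ for deterministic real or complex $x$ and $t\in\{\gamma/6,\gamma\}$. When $\varepsilon\to0$, Lemma B.1 therefore gives, for $\Sigma'\in\{\Sigma_0,\hat\Sigma\}$ and deterministic $\|x\|\le1$,

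$$|\Lambda'-\Lambda|+\|\bar v'-v\|+\|(\bar R'-\bar R)x\|=O_P(s_1).\tag{11}$$

In particular, the sign conventions $v_0^\top\hat v\ge0$ and $v_0^\top v\ge0$ agree with probability tending to one. We use the second in the proofs, so that $v_0$ is $\mathcal F_{\gamma/6}$-measurable. Put $\omega=v^\top v_0$ and $a_*=v/\omega$.

**Lemma B.3 (Contraction in Two Norms).** *There is an absolute constant $\delta_1>0$ with the following property. Let*

$$\mathcal A=\{\|\bar E_{0,\gamma/6}\|\le\delta_1,\ \nu K/m\le\delta_1^2\}.$$

*Consider either refinement run, with starting time $s\in\{\gamma/6,\gamma/3\}$, and let $e_l=W^{-1}(a_l-a_*)$. On $\mathcal A$,*

$$\mathbb E[\|e_K\|^2\mid\mathcal F_s]\le C\nu/m,\qquad\big\|\mathbb E[e_Ke_K^\top\mid\mathcal F_s]\big\|\le C\mu/m.$$

*Proof.* Work conditionally on $\mathcal F_s$, on the event $\mathcal A$, and put $\delta=\|\bar E_{0,\gamma/6}\|$. Since $R_0v_0=0$, we have $v_0^\top a_l=1$ for all $l$. Hence $v_0^\top We_l=0$, and

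$$v^\top e_l=(v-Wv_0)^\top e_l.\tag{12}$$

Define

$$L=v(v-Wv_0)^\top+(\bar R_0-\bar R)J,\qquad N_l=W(\Sigma^{(l)}-\Sigma)W(a_*+e_{l-1}).$$

Because $I+\bar RJ=vv^\top$, identity (12) gives $(I+\bar R_0J)e_{l-1}=Le_{l-1}$. The iteration is therefore

$$e_l=Le_{l-1}+\bar R_0N_l-(\lambda_l-\Lambda)\bar R_0(a_*+W^2e_{l-1}).\tag{13}$$

We have $v-Wv_0=W^2(v-\bar v_0)$ and $\bar Ra_*=0$. So Lemma B.1 gives

$$\|L\|+\|\bar R_0a_*\|+\|e_0\|\le C\delta,\qquad\|\bar R_0\|\le1+C\delta.$$

For small $\delta_1$, the interval defining $\lambda_l$ contains $\Lambda$. Projection onto that interval cannot increase the distance to $\Lambda$, so

$$|\lambda_l-\Lambda|\le\min\big\{\tfrac14+C\delta,\ |\bar v_0^\top(Je_{l-1}+N_l)|\big\}.\tag{14}$$

Let $|||x|||$ denote either of the following norms on random vectors, with the stated value of $\sigma$:

$$(\mathbb E\|x\|^2)^{1/2}\ \text{ with }\sigma=\sqrt\nu,\qquad\text{or}\qquad\sup_{\|y\|=1}\big(\mathbb E(y^\top x)^2\big)^{1/2}\ \text{ with }\sigma=\sqrt\mu.$$

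For both norms, multiplication by a fixed matrix costs at most its operator norm. Multiplication by a bounded random scalar costs at most its bound. Both norms dominate the $L^2$ norm of $y^\top x$ for a fixed unit vector $y$.

In (13), use the first bound of (14) for the term containing $W^2e_{l-1}$, and the second for the term containing $a_*$. This gives

$$|||e_l|||\le(\tfrac14+C\delta)\,|||e_{l-1}|||+(1+C\delta)\,|||N_l|||.$$

Put $m_l=\pi_lm/6$. The vector $e_{l-1}$ is known at the start of the $l$th interval. Hence (9), the tower property and (8) yield

$$|||N_l|||\le m_l^{-1/2}\big(2\sigma+\sqrt\nu\,|||e_{l-1}|||\big).$$

Since $m_l\ge m/(12K)$, we have $\nu/m_l\le12\delta_1^2$. For small enough $\delta_1$,

$$|||e_l|||\le\tfrac12|||e_{l-1}|||+4\sigma m_l^{-1/2}.$$

We also have $m_l\ge2^{l-K}m/24$ and $\|e_0\|\le1$. Therefore

$$|||e_K|||\le2^{-K}+\frac{C\sigma}{\sqrt m}\sum_{l=1}^K2^{(l-K)/2}\le\frac{C\sigma}{\sqrt m},$$

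where the last step uses $2^K\ge m$ and $\sigma\ge1$. □

### B.2 Proof of Theorem 2.2

By Lemma B.2, $\mathbb P(\mathcal A)\to1$. Let $e=W^{-1}(a-a_*)$, $e'=W^{-1}(a'-a_*)$ and $E_*=\Sigma_*-\Sigma$. Lemmas B.2 and B.3, together with (8), (9) and (11), give the following facts.

1. The norms $\|e\|$, $\|e'\|$ and $\|v-Wv_0\|$ are $O_P(s_1)$.
2. If $x$ is $\mathcal F_{\gamma/6}$-measurable, then $x^\top e=\|x\|O_P(s_2)$ and $x^\top\bar E_*e=\|x\|O_P(\beta)$. The same holds for $e'$ if $x$ is $\mathcal F_{\gamma/3}$-measurable.
3. If $x$ is $\mathcal F_{\gamma/2}$-measurable, then $x^\top\bar E_*v=\|x\|O_P(s_2)$.

In addition, $v^\top E_*v=O_P(\theta/\sqrt m)$, since its conditional second moment is at most $2\theta^2\kappa/m$ and $\mathbb E\kappa\le C$.

**Eigenvalues.** The vector $e$ is $\mathcal F_{\gamma/3}$-measurable, so fact 2 applies to bilinear forms in $e$ and $e'$. Using also (12),

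$$a^\top a'=\omega^{-2}+\omega^{-1}(v-Wv_0)^\top(e+e')+e^\top W^2e'=\omega^{-2}+O_P(\beta).\tag{15}$$

Similarly, facts 1–3 give

$$a^\top(\Sigma_*-\Lambda)a'=e^\top Je'+(a_*+e)^\top\bar E_*(a_*+e')=\omega^{-2}v^\top E_*v+O_P(\beta).$$

Dividing, we obtain

$$\Lambda^\flat-\Lambda=v^\top E_*v+O_P(\beta).\tag{16}$$

**Eigenvectors.** By the algebra leading to (13), the numerator of $v^\flat$ equals $a_*+We_+$, where

$$e_+=Le+\bar R_0\bar E_*(a_*+e)-(\Lambda^\flat-\Lambda)\bar R_0(a_*+W^2e).$$

Put $x=Wc$, so that $\|x\|\le1$. By (11), both $\|L^\top x\|$ and $\|(\bar R_0-\bar R)x\|$ are $O_P(s_1)$. Facts 2 and 3 show that each of

$$x^\top Le,\qquad x^\top\bar R_0\bar E_*e,\qquad x^\top(\bar R_0-\bar R)\bar E_*a_*$$

is $O_P(\beta)$. By (16), the last term of $e_+$ has norm $O_P(\theta/\sqrt m)\,O_P(\varepsilon)=O_P(\beta)$. What remains is $x^\top\bar R\bar E_*a_*=\omega^{-1}c^\top RE_*v$, which is $O_P(s_2)$. With (15), this gives

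$$c^\top(v^\flat-v)=c^\top RE_*v+O_P(\beta).\tag{17}$$

**Cross-fitting.** Reflecting the retained labels preserves both their joint law and $S$. So (16) and (17) hold for the second output as well. In the two versions of $\Sigma_*$, each retained row has weights $1$ and $2/\gamma-1$, in some order. Their average is therefore $\hat\Sigma$. For $E=\hat\Sigma-\Sigma$ we have $v^\top Ev=\Lambda Q(u)$ and $c^\top REv=\theta Q(w_c)$. Averaging and dividing by $\Lambda=\theta$ proves (5).

**Uncorrected estimators.** Lemma B.1 gives $\hat\Lambda-\Lambda=v^\top Ev+O_P(s_1^2)$. Applying $R$ to the eigenvalue equation for $\hat v$ gives

$$\hat v-v-REv=-\tfrac12\|\hat v-v\|^2v+RE(\hat v-v)-(\hat\Lambda-\Lambda)R(\hat v-v).$$

The inner product of the right side with $c$ is $O_P(s_1^2)$, by (11) and $\|\bar E\bar Rx\|=O_P(s_1)$. Since $s_1^2/\theta=r/m$, both expansions follow.

Finally, $\|SXW\|^2\le2\theta+\|\bar E\|=O_P(\theta)$. Apply $\theta^{-1/2}SXW$ to the two vector differences in (11), and use $\hat\Lambda/\Lambda=1+O_P(s_1)$. This proves the first part of (6). The second follows from $\hat\rho\to_P1$. □

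### B.3 Proofs of Lemma 2.4 and Theorem 2.3

*Proof of Lemma 2.4(a).* For $O$-measurable numbers $f_j$, consider

$$Z_f=\frac{\sum_j(B_j-\gamma)f_j}{\sqrt{m(1-\gamma)}}.$$

Its conditional variance is $\sigma_f^2=n^{-1}\sum_jf_j^2$. Since $\mathbb E|B_j-\gamma|^3\le\gamma(1-\gamma)$, the conditional Kolmogorov distance of $Z_f/\sigma_f$ from $\mathcal N(0,1)$ is at most

$$\frac{C\,n^{-1}\sum_j|f_j|^3}{\sigma_f^3\sqrt{m(1-\gamma)}}.\tag{18}$$

Take $f_j=\xi_j\xi_j(w)$, so that $Z_f=Z(w)$ and $\sigma_f^2=\kappa(w)$. The numerator of (18) has bounded mean, and (2) implies $m(1-\gamma)\to\infty$. □

*Proof of Lemma 2.4(b).* The function $\sqrt{\hat V}$ is a seminorm bounded by $\sqrt{\log m}\,\|\cdot\|$. Hence $\sqrt{\hat V(x)}=\sqrt{\hat V(Sw)}+O_P(\varepsilon)$. As $\kappa(w)=O_P(1)$, it is enough to treat $x=Sw$.

The function $\psi(t)=\min\{mt^2,\log m\}$ has Lipschitz constant $2\sqrt{m\log m}$, and $(Su)_j=B_j\xi_j/\sqrt m$. By (6),

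$$\frac1m\sum_j\big(\psi(\hat u_j)-B_j\xi_j^2\big)^2\le8\log m\,\|\hat u-Su\|^2+\frac2m\sum_jB_j\xi_j^41\{\xi_j^2>\log m\}=o_P(1).$$

Also $m^{-1}\sum_jB_j\xi_j(w)^4=O_P(1)$. The Cauchy–Schwarz inequality gives

$$\hat V(Sw)=\frac1m\sum_jB_j\xi_j^2\xi_j(w)^2+o_P(1).$$

The first term on the right has conditional mean $\kappa(w)$ and expected conditional variance $O(1/m)$. □

*Proof of Theorem 2.3.* Under (2), the remainders in (5) are $o_P(\sqrt{(1-\gamma)/m})$. Lemma 2.4 applies to $w=u$. Since $\kappa\ge1$, part (a) gives $Z(u)/\sqrt\kappa\Rightarrow\mathcal N(0,1)$. Part (b) and (6) give $\hat\kappa-\kappa\to_P0$. Also $\tilde\Lambda/\Lambda\to_P1$, so (3) follows from Slutsky's theorem. When $r^2=o(m(1-\gamma))$, the remainder $O_P(r/m)$ for $\hat\Lambda$ is negligible as well. □

### B.4 Proofs of Results in Section 3.1

*Proof of Lemma 3.2.* Each row of $\sqrt nHD$ is a vector $\epsilon$ of independent uniform signs. Let $A\succeq0$, let $0\le t\le1/(4\|A\|)$, and let $g$ be an independent standard Gaussian vector. Then

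$$\mathbb Ee^{t\epsilon^\top A\epsilon}=\mathbb Ee^{\sqrt{2t}\,g^\top A^{1/2}\epsilon}\le\mathbb Ee^{tg^\top Ag}=\det(I-2tA)^{-1/2}\le e^{2t\operatorname{tr}A}.$$

The choices $(A,t)=(uu^\top,1/8)$ and $(XW^2X^\top,1/(8\theta))$ verify Condition 2.1. The choice $(ww^\top/\|w\|^2,1/8)$ gives the eighth moment bound.

The rest is the calculation of WZD (Lemma G.2). Identify indices with binary vectors. Orthogonality of the Walsh characters gives

$$\kappa(w)=\sum_{k_1\oplus k_2\oplus k_3\oplus k_4=0}D_{k_1}D_{k_2}D_{k_3}D_{k_4}\,u_{k_1}u_{k_2}w_{k_3}w_{k_4}.$$

If two indices coincide, so do the other two. These terms are deterministic and sum to the stated mean. The remaining terms are centered, and they are uncorrelated unless they have the same index set. Each set has $24$ orderings, and $k_1$ is determined by $k_2,k_3,k_4$. This gives the variance bound. □

*Proof of Theorem 3.1.* Part (a) follows from Theorem 2.3 and Lemma 3.2.

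For (b), Lemma 3.2 gives $\kappa\to_P3$. Since $\sum_j(\xi_j^2-1)=0$, expansion (5) gives

$$\frac{\check\Lambda}\Lambda-1=\frac m{\hat m}\Big[\frac1m\sum_j(B_j-\gamma)(\xi_j^2-1)+O_P(\varepsilon/\sqrt m)\Big].$$

Now use $\hat m/m\to_P1$ and (18) with $f_j=\xi_j^2-1$, for which $\sigma_f^2=\kappa-1\to_P2$.

For (c), Theorem 2.2 and Lemma 2.4(b) give

$$\sqrt{\frac m{1-\gamma}}\;\frac{c^\top(\tilde v-v)}\theta=Z(w_c)+o_P(1),\qquad\frac{\hat\tau_c}\theta=\sqrt{\kappa(w_c)}+o_P(1).$$

Write $z=z_{1-\alpha/2}$. Outside an event of vanishing probability, failure to cover implies $|Z(w_c)|>z(\sqrt{\kappa(w_c)}+\eta/2)$. If $\kappa(w_c)\ge\alpha z^2\eta^2/4$, this has conditional probability at most $\alpha+o_P(1)$ by Lemma 2.4(a). Otherwise Chebyshev's inequality bounds it by $\alpha$. Taking expectations proves the first claim.

If $\|u\|_\infty\to0$, then $\kappa(w_c)=\|w_c\|^2+o_P(1)$ by Lemma 3.2. Also $\|Sw_c\|^2$ has mean $\|w_c\|^2$ and variance $O(1/m)$, so (6) gives $\|\hat g_c\|/\theta=\|w_c\|+o_P(1)$. The remaining claims follow from Lemma 2.4(a).

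For (d), use the expansions of the uncorrected estimators in the same arguments. □

*Proof of Proposition 3.3(a).* Write $U=[u,U']$ and $g=U'^\top S^\top Su$. The Rayleigh quotient of $SXX^\top S^\top$ at $Su$ gives

$$\hat\Lambda\ge2\|Su\|^2+\|g\|^2/\|Su\|^2.$$

Here $\|Su\|^2=1+O_P(m^{-1/2})$. It is therefore enough to show that $\|g\|^2=(1+o_P(1))(1-\gamma)p/m$.

We can write $g=\sum_j(B_j/\gamma-1)g_j$, where $g_j$ depends only on $D$, $\|g_j\|^2=\xi_j^2\ell_j'/n^2$, and $\ell_j'=\ell_j-2\xi_j^2$. Each $\ell_j'$ is a quadratic form in independent signs, with mean $p-1$ and variance at most $2p$. Hence

$$\mathbb E[\|g\|^2\mid D]=\frac{1-\gamma}{mn}\sum_j\xi_j^2\ell_j'=\frac{1-\gamma}m\big(p+O_P(\sqrt p)\big).$$

The vector $\sqrt2\,g$ consists of the last $p-1$ coordinates of $(\hat\Sigma-\Sigma)v$, and $W=I$. So (8) and (9) give $\|\operatorname{Cov}(g\mid D)\|_F^2\le\mu\nu/m^2$. Expanding the variance and using Lemma B.2,

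$$\operatorname{Var}(\|g\|^2\mid D)\le\gamma^{-3}\sum_j\|g_j\|^4+\frac{2\mu\nu}{m^2}=O_P\Big(\frac{p^2}{m^3}+\frac{p\log m}{m^2}\Big)=o_P\Big(\frac{p^2}{m^2}\Big).$$

Chebyshev's inequality completes the proof. □

*Proof of Proposition 3.3(b).* Put $q=p-1$. Let $U'$ consist of the first $q$ coordinate vectors, and let $u$ be the next one. The rows of $HDU'$ take $q$ orthogonal values, each of squared length $q/n$ and each repeated $n/q$ times. Thus a principal submatrix of $\hat\Sigma$ has eigenvalues $N_1/t,\dots,N_q/t$, where $t=m/q\ge1$ and the $N_h$ are independent Binomial$(n/q,\gamma)$ variables.

For $k=\lceil3t\rceil\le4t\le n/q$,

$$\mathbb P(N_h=k)\ge(t/k)^k(1-\gamma)^{n/q}\ge4^{-4t}e^{-2t}=m^{-o(1)},$$

since $t=o(\log m)$. As $q=m^{1-o(1)}$, some $N_h$ equals $k$ with probability tending to one. □

*Proof of Proposition 3.3(c).* Fix $s\in\{1/4,1/2\}$ and draw $g$ uniformly from $\{\pm p^{-1/2}\}^p$. Given $g$, let the rows of $\sqrt nX$ be independent $\mathcal N(0,I+sgg^\top)$ vectors. Since $p/n\to0$, we have $\|\Sigma-I-sgg^\top\|\to_P0$. So $X$ lies in the stated class with probability tending to one, and $\Lambda\to_P1+s$.

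Given $S$ and $g$, the retained rows of $\sqrt nOX$ are $\hat m$ independent vectors with the same Gaussian law. Consider the likelihood ratio of their mixture over $g$ against the law with $s=0$. With $g'$ an independent copy of $g$, Gaussian integration shows that its second moment is

$$\mathbb E\big(1-s^2(g^\top g')^2\big)^{-\hat m/2}\le\mathbb Ee^{\hat m(g^\top g')^2/4}\le\big(1-\hat m/(2p)\big)^{-1/2},$$

provided that $\hat m<2p$. The right side tends to one in probability. Hence the laws of $(S,SX)$ for $s=1/4$ and $s=1/2$ are at total variation distance $o(1)$, while the limits of $\Lambda$ differ. □

### B.5 Proof of Theorem 3.4

It is enough to treat $s<1/2$.

**The matrices.** Split the rows into $q$ groups of size $n/q$. If row $j$ is in group $h$, set

$$x_j=n^{-1/2}\big(1,\ \sqrt{q/2}\,\zeta_j\mathbf e_h\big),\qquad\zeta_j\in\{0,1\},$$

where $\mathbf e_h$ is the $h$th coordinate vector of $\mathbb R^q$. Let $\phi_h$ be the average of the $\zeta_j$ in group $h$. Then

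$$\Sigma=\begin{pmatrix}1&\phi^\top/\sqrt{2q}\\ \phi/\sqrt{2q}&\operatorname{diag}(\phi)/2\end{pmatrix}.$$

Interlacing gives $\Lambda_2\le1/2$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so $1\le\Lambda\le3/2$. Thus $\rho\ge1/2$ and $\theta\le2$. The eigenvalue equation is

$$\Lambda=1+\frac1q\sum_hf_\Lambda(\phi_h),\qquad f_t(x)=\frac{x^2}{2t-x}.\tag{19}$$

Solving for the eigenvector gives $\sqrt n\,|x_j^\top v|\le1+\phi_h/(2\Lambda-\phi_h)\le2$, so $n\|u\|_\infty^2\le4$. Also $\ell_j\le n\|x_j\|^2/\rho\le q+2$, so $d\le2q+4$. If $\sum_h\phi_h\ge q/4$, then $r\ge\operatorname{tr}\Sigma/\Lambda\ge(q+8)/12$, and hence $X\in\mathcal X$.

**Two priors.** Put $M=\lceil(s/3)\log m\rceil$, and let $Y$ be Binomial$(M,1/2)$. Let $\Pi_0$ and $\Pi_1$ be the laws of $Y/M$ given that $Y$ is even and odd, respectively. For smooth $f$, the mean value theorem for finite differences gives a point $x\in[0,1]$ with

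$$\int f\,d(\Pi_0-\Pi_1)=2^{1-M}\sum_k(-1)^k\binom Mkf(k/M)=(-1)^M2^{1-M}M^{-M}f^{(M)}(x).\tag{20}$$

In particular, the two laws have equal moments through order $M-1$. For large $m$, both have mean $1/2$.

Under prior $\iota\in\{0,1\}$, draw $\vartheta_1,\dots,\vartheta_q$ independently from $\Pi_\iota$. Then draw the $\zeta_j$ in group $h$ as independent Bernoulli$(\vartheta_h)$ variables. Under either prior, $\mathbb P(X\in\mathcal X)\to1$.

**The sketches are indistinguishable.** The probability that some group has at least $M$ retained rows is at most $q\,(em/(qM))^M$. This tends to zero, because $m/(qM)\to0$ and $M\asymp\log m$. Given any other $B$, the probability of a pattern of retained $\zeta_j$ in group $h$ is the expectation of a polynomial in $\vartheta_h$ of degree less than $M$. It is therefore the same under both priors. The groups are independent, so the two laws of $(S,SX)$ are at total variation distance $o(1)$.

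**The eigenvalues are separated.** The function $F_\iota(t)=t-1-\int f_t\,d\Pi_\iota$ has derivative between $1$ and $3$ on $[1,3/2]$, and it has a root $t_\iota$ there. For $M\ge2$, $t\in[1,3/2]$ and $x\in[0,1]$,

$$f_t^{(M)}(x)=\frac{4t^2M!}{(2t-x)^{M+1}}\ge\frac{M!}{3^M}.$$

By (20) and $M!\ge(M/e)^M$,

$$|t_0-t_1|\ge\tfrac13|F_0(t_1)-F_1(t_1)|\ge\tfrac13(6e)^{-M}\gg m^{-s},$$

since $\log(6e)<3$.

Each $f_t$ is bounded and $3$-Lipschitz on $[0,1]$, and $\mathbb E|\phi_h-\vartheta_h|\le\sqrt{q/n}\le q^{-1/2}$. Under prior $\iota$, it follows that

$$t_\iota-1-\frac1q\sum_hf_{t_\iota}(\phi_h)=O_P(q^{-1/2}).$$

The function $t\mapsto t-1-q^{-1}\sum_hf_t(\phi_h)$ has derivative at least one and vanishes at $\Lambda$ by (19). Hence $\Lambda=t_\iota+O_P(q^{-1/2})=t_\iota+o_P(m^{-s})$.

Now test between the priors by choosing the $t_\iota$ nearer to $\Lambda^\circ$. The two error probabilities sum to at least $1-o(1)$. Outside events of vanishing probability, an error implies $X\in\mathcal X$ and $|\Lambda^\circ-\Lambda|>m^{-s}$. This proves the theorem. □
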